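# A Short Proof of the Regret Bound for Dynamic Pricing using Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Bracale, Banerjee, Sun, Stoll and Turki for antitonic-regression pricing in the linear valuation model with $\alpha$-Hölder noise distribution. The original argument imports a concentration bound for ordinary least squares, a uniform estimate for the empirical distribution of the design, and the min–max formula of isotonic regression. Our proof needs none of these. It analyzes each of the two least-squares fits through its first-order optimality condition, and the only concentration result it uses is Hoeffding's inequality. The resulting bound holds for the same policy and every $\alpha\in(0,1]$, has explicit constants, and is slightly sharper than the original.

## 1 Introduction

In contextual dynamic pricing, a seller sees the features $x_t\in\mathbb R^d$ of a product, names a price, and learns only whether the customer buys. In the linear valuation model, the customer buys when the price is at most

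$$v_t=\theta_0^\top x_t+z_t, \tag{1}$$

and neither $\theta_0$ nor the survival function $S_0$ of the noise $z_t$ is known.

Bracale et al. (2025) introduced a policy that fits $\theta_0$ by ordinary least squares (OLS) and $S_0$ by antitonic regression. Their main result, Theorem 4.10, states that if $S_0$ is $\alpha$-Hölder, then for large $T$ the expected regret satisfies

$$
R(T)\lesssim
\begin{cases}
T^{\frac{2}{2+\alpha}}\,d^{\frac{\alpha}{2+\alpha}}\log^{\frac{\alpha}{2\alpha+1}}(dT), & \alpha\in(0,1/2),\\[2pt]
T^{\frac{2\alpha+1}{3\alpha+1}}\,d^{\frac{\alpha}{2+\alpha}}\log^{\frac{\alpha}{2}}(dT), & \alpha\in[1/2,1].
\end{cases}
\tag{2}
$$

Much of the work behind (2) goes into showing that the random designs are regular with high probability: the sample covariance must be well conditioned, and every interval that is not too short must receive its share of design points. This paper shows that neither statement is needed. The OLS error affects the regret only through a difference of probabilities, so it may be capped, and the capped error obeys a linear inequality valid for every sample. For the antitonic fit, the error at one point is controlled by a single binomial count, which can be integrated out exactly.

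**Contribution.**

1. We bound the capped OLS error using the normal equations and two variances (Lemma 4.4). No matrix is inverted and no minimum sample size is required.
2. We bound the expected uniform distance between the antitonic fit and $S_0$ on the whole real line (Theorem 4.6).
3. Adding the two bounds gives (2), with no burn-in and no case distinction in $\alpha$ (Theorem 4.8). The product of $d^{\alpha/(2+\alpha)}$ and the logarithmic factor becomes a sum, and the logarithm always carries the smaller of the two exponents in (2).

We make explicit one condition that the original proof uses tacitly, namely that OLS is aimed at $\theta_0$. Remark 4.3 shows that it is necessary for the OLS lemma of that proof, and that (2) is false without it.

### 1.1 Related Works

For unknown noise, Fan et al. (2021) combine kernel estimation with the uniform-price OLS step used here. Under Lipschitz noise, Luo et al. (2022) obtain regret $\widetilde{\mathcal O}(T^{3/4})$ and Tullii et al. (2024) obtain $\widetilde{\mathcal O}(T^{2/3})$. More recently, Xu and Wang (2026) reach $\widetilde{\mathcal O}(T^{2/3})$ with no continuity assumption, and Gong et al. (2026) give minimax rates under higher smoothness. These results concern other policies and do not bound the regret of the antitonic one. The only earlier proof of (2) that we know is that of Bracale et al. (2025). We keep their split into exploration and exploitation and their plug-in comparison of revenues. Table 1 lists what changes.

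Their analysis of the antitonic fit adapts that of Mösching and Dümbgen (2020). Comparing a monotone fit with running averages of the data is classical (Robertson et al., 1988; Zhang, 2002; Chatterjee et al., 2015), and the perturbation by which we obtain the comparison appears in Mösching and Dümbgen (2020, Proposition 4.2). Yang and Barber (2019) prove finite-sample uniform bands in the sequence model, including for nearly monotone means. Exponential tail bounds for monotone estimators also appear in Durot et al. (2012).

Two further devices are borrowed. Averaging over a binomial cell count is standard for partitioning estimates (Györfi et al., 2002), and our quantile grid comes from the usual proof of the Glivenko–Cantelli theorem. Our contribution is to show that these elementary steps suffice for (2).

**Table 1.** Ingredients of the two proofs.

| Step | Bracale et al. (2025) | This work |
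|---|---|---|
| OLS | Tail bound imported from Fan et al. | Two variances |
| Design points | Uniform bound over intervals, imported from Mösching and Dümbgen | One binomial generating function |
| Antitonic fit | Min–max formula and concentration over all blocks | One perturbation and Hoeffding's inequality |
| Target of the fit | An auxiliary curve $S_\theta$, on a trimmed support | $S_0$, on all of $\mathbb R$ |
| Assembly | Two good events, burn-in, two cases | Sum of two expectations |

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$. Set

$$
\beta=\frac{\alpha}{2\alpha+1},\qquad \gamma=\min\Big\{\frac\alpha2,\beta\Big\},\qquad \nu=\frac1{1+\gamma},\qquad \rho_n=\frac{\log(en)}{n}.
$$

Then $\nu\in[3/4,1)$ is the exponent of $T$ in both lines of (2), and $1/n\le\rho_n\le1$ for all $n\geq 1$.

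## 2 Problem Setting

Valuations follow (1), where $(x_t)$ and $(z_t)$ are independent i.i.d. sequences. The noise has mean zero and a continuous survival function $S_0$. The endpoints $a<b$ of its support are finite and known. We put $\mathcal U=(a,b)$ and note that $S_0(a)=1$ and $S_0(b)=0$.

In round $t$ the seller sees $x_t$, chooses $p_t$, and observes $y_t=\mathbf 1\{p_t\le v_t\}$. A price $p$ has expected revenue $r_t(p)=pS_0(p-\theta_0^\top x_t)$. Given a price range $0\le p_{\min}<p_{\max}$ of length $H=p_{\max}-p_{\min}$, the regret is

$$
R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{p\in[p_{\min},p_{\max}]}r_t(p)-r_t(p_t)\Big).
$$

## 3 The Algorithm

We recall Algorithm 1 of Bracale et al. (2025). Episode $k=1,2,\dots$ has length $\tau_k=\tau_12^{k-1}$. With $n_k=\lceil d^{\alpha/(2+\alpha)}\tau_k^{\nu}/2\rceil$, it runs the following three phases, stopping when the episode or the horizon ends.

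**Estimation of $\theta_0$.** In a set $I_k$ of $n_k$ rounds, draw $p_t$ uniformly from $(p_{\min},p_{\max})$. Let $\widehat\theta_k$ minimize $\sum_{t\in I_k}(Hy_t-\theta^\top x_t)^2$.

**Estimation of $S_0$.** In the next $n_k$ rounds, denoted $\widetilde I_k$, draw $w_t$ uniformly from $\mathcal U$ and quote $p_t=w_t+\widehat\theta_k^\top x_t$. Let $\widehat S_k$ minimize $\sum_{t\in\widetilde I_k}(y_t-S(w_t))^2$ over non-increasing functions $S$.

**Exploitation.** In the remaining rounds, choose

$$p_t\in\operatorname*{argmax}_{p\in[p_{\min},p_{\max}]}\;p\,\widehat S_k(p-\widehat\theta_k^\top x_t). \tag{3}$$

Each uniform draw is independent of the past and of $(x_t,z_t)$, and ties may be broken by any measurable rule. The data determine $\widehat S_k$ only at the design points $w_t$, where its values lie in $[0,1]$. We allow any non-increasing extension $\mathbb R\to[0,1]$ for which (3) is attained, such as the usual left-continuous step function.

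As in the original analysis, an exploration round costs at most $p_{\max}$; that is, a negative quote is booked as zero revenue. When valuations lie in the price range, one may simply clip quotes to that range, which almost surely leaves $y_t$ unchanged.

## 4 Regret Analysis

We state one estimate for each fit and then deduce the regret bound. The two estimates are proved in full in Appendix A. In Sections 4.1 and 4.2 we fix an episode whose exploration phases are completed, and drop the index $k$.

### 4.1 Estimation of $\theta_0$

**Assumption 4.1** (Contexts). We have $\|x_t\|\le R_{\mathcal X}$, and the smallest eigenvalue of $\Sigma=\mathbb E\,x_tx_t^\top$ is at least $c_{\min}>0$.

**Assumption 4.2** (Target of OLS). For $t\in I$, $\ \mathbb E[(Hy_t-\theta_0^\top x_t)x_t]=0$.

**Remark 4.3** (Assumption 4.2 is implicit in the original theorem). By the law of large numbers, OLS converges to $\theta_0+\Sigma^{-1}\mathbb E[(Hy_t-\theta_0^\top x_t)x_t]$. Hence Assumption 4.2 holds whenever the conclusion of Lemma 4.3 of Bracale et al. (2025) does. That lemma is quoted from Fan et al. (2021), in whose model $p_{\min}=0\le v_t\le p_{\max}$. There $\mathbb E[Hy_t\mid x_t,z_t]=v_t$, so the assumption is automatic.

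It cannot simply be omitted. Take $d=1$, $x_t=1$, $\theta_0=5$, noise uniform on $(-\frac12,\frac12)$, and price range $[2,6]$. Then $\widehat\theta\le H=4$, so every quote in $\widetilde I$ is accepted and the usual fit is $\widehat S\equiv1$. Rule (3) posts the price $6$, which never sells, and the regret is linear.

**Lemma 4.4.** Under Assumptions 4.1 and 4.2, for every $n\ge1$ and $\lambda>0$,

$$
\mathbb E\min\{1,\lambda\|\widehat\theta-\theta_0\|\}\le\frac{R_{\mathcal X}(R_{\mathcal X}+\lambda H)}{c_{\min}\sqrt n}.
$$

### 4.2 Estimation of $S_0$ via antitonic regression

**Assumption 4.5** (Hölder noise). There are $\alpha\in(0,1]$ and $C_1>0$ such that $|S_0(u)-S_0(u')|\le C_1|u-u'|^\alpha$ for all real $u,u'$.

The OLS error enters the rest of the proof only through the number

$$\eta=\min\{1,\;C_1R_{\mathcal X}^\alpha\|\widehat\theta-\theta_0\|^\alpha\}.$$

Since $S_0$ is Hölder and takes values in $[0,1]$,

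$$
|S_0(p-\theta_0^\top x)-S_0(p-\widehat\theta^\top x)|\le\eta\qquad\text{for all }p\in\mathbb R,\ \|x\|\le R_{\mathcal X}. \tag{4}
$$

Lemma 4.4 with $\lambda=C_1^{1/\alpha}R_{\mathcal X}$ bounds $\mathbb E\,\eta^{1/\alpha}$, so Jensen's inequality gives

$$
\mathbb E\,\eta\le A^\alpha n^{-\alpha/2},\qquad A=\frac{R_{\mathcal X}^2\,(1+HC_1^{1/\alpha})}{c_{\min}}. \tag{5}
$$

**Theorem 4.6.** Let $\kappa=2(b-a)C_1^{1/\alpha}$. Under Assumptions 4.1 and 4.5, for every $n\ge1$,

$$
\mathbb E\big[\|\widehat S-S_0\|_\infty\bigm|\widehat\theta\,\big]\le\eta+8(\kappa\rho_n)^\beta .
$$

**Remark 4.7** (The boundary). Theorem 4.8 of Bracale et al. (2025) excludes a neighborhood of each endpoint of $\mathcal U$, although (3) may evaluate $\widehat S$ there or outside $\mathcal U$. Theorem 4.6 covers these points too. An upper bound on $\widehat S(u)$ uses data to the left of $u$. Such data are scarce only near $a$, where $S_0$ is close to $1$ and the trivial bound $\widehat S\le1$ suffices. The lower bound is symmetric.

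### 4.3 Regret Upper Bound

**Theorem 4.8.** Let Assumptions 4.1, 4.2 and 4.5 hold, and put $B=4A^\alpha+16\kappa^\beta$. For every $T\ge\tau_1$,

$$
R(T)\le5\,p_{\max}\,T^{\nu}\Big(3\,d^{\frac{\alpha}{2+\alpha}}+2B\log^{\gamma}(eT)\Big).
$$

In particular, (2) holds.

*Proof.* Consider an exploitation round $t\le T$ of episode $k$, so that $n_k\le T$. By (4), the objective in (3) differs from $r_t(p)$ by at most $p_{\max}(\|\widehat S_k-S_0\|_\infty+\eta)$, uniformly over the price range. Its maximizer therefore loses at most twice this amount. By Theorem 4.6 and (5), the expected regret of the round is at most

$$
2p_{\max}\Big(2A^\alpha n_k^{-\alpha/2}+8(\kappa\rho_{n_k})^\beta\Big)\le p_{\max}B\rho_{n_k}^{\gamma}\le 2p_{\max}B\,\tau_k^{-\nu\gamma}\log^\gamma(eT),
$$

where the last step uses $\tau_k^\nu/2\le n_k\le T$.

The episode has at most $\tau_k$ such rounds and at most $2n_k\le3d^{\alpha/(2+\alpha)}\tau_k^\nu$ exploration rounds. Since $1-\nu\gamma=\nu$, it contributes at most

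$$p_{\max}\,\tau_k^\nu\Big(3d^{\frac\alpha{2+\alpha}}+2B\log^\gamma(eT)\Big).$$

Every episode that starts by time $T$ has $\tau_k\le T+\tau_1\le2T$. Over these episodes, $\sum_k\tau_k^\nu\le(2T)^\nu/(1-2^{-\nu})\le5T^\nu$, which proves the bound.

Finally, the logarithm in (2) has exponent $\max\{\alpha/2,\beta\}\ge\gamma$, so (2) follows for $T\ge\max\{\tau_1,3\}$. $\square$

**Remark 4.9** (Constants). The constant $B$ involves $(R_{\mathcal X}^2/c_{\min})^\alpha$, and $R_{\mathcal X}^2/c_{\min}\ge d$. The constant suppressed in (2) contains the same factor, through the OLS lemma of Fan et al. (2021). The comparison with (2) therefore hides no additional dependence on $d$.

## 5 Conclusions

The regret bound for antitonic pricing follows from the first-order conditions of its two least-squares problems, with no need to prove that either design is regular. The argument also dispenses with the compact parameter space of the original statement. We have not changed the policy or its exponent $\nu$, and we make no claim that this exponent is optimal.

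## References

- D. Bracale, M. Banerjee, Y. Sun, K. Stoll and S. Turki (2025). Dynamic pricing in the linear valuation model using shape constraints. *Transactions on Machine Learning Research*. arXiv:2502.05776.
- S. Chatterjee, A. Guntuboyina and B. Sen (2015). On risk bounds in isotonic and other shape restricted regression problems. *Annals of Statistics* 43.
- C. Durot, V. N. Kulikov and H. P. Lopuhaä (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Annals of Statistics* 40.
- J. Fan, Y. Guo and M. Yu (2021). Policy optimization using semiparametric models for dynamic pricing. arXiv:2109.06368.
- X. Gong, Z. Zhang, Z. Miao and J. Zhang (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
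- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- Y. Luo, W. W. Sun and Y. Liu (2022). Contextual dynamic pricing with unknown noise: explore-then-UCB strategy and improved regrets. *NeurIPS*.
- A. Mösching and L. Dümbgen (2020). Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics* 14. arXiv:1901.02398.
- T. Robertson, F. T. Wright and R. L. Dykstra (1988). *Order Restricted Statistical Inference*. Wiley.
- M. Tullii, S. Gaucher, N. Merlis and V. Perchet (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*.
- J. Xu and Y.-X. Wang (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
- F. Yang and R. F. Barber (2019). Contraction and uniform convergence of isotonic regression. *Electronic Journal of Statistics* 13. arXiv:1706.01852.
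- C.-H. Zhang (2002). Risk bounds in isotonic regression. *Annals of Statistics* 30.

## A Missing Proofs

### A.1 Proof of Lemma 4.4

Put

$$\delta=\widehat\theta-\theta_0,\qquad \widehat\Sigma=\frac1n\sum_{t\in I}x_tx_t^\top,\qquad g=\frac1n\sum_{t\in I}(Hy_t-\theta_0^\top x_t)x_t .$$

Every least-squares solution satisfies the normal equations $\widehat\Sigma\delta=g$. Hence

$$c_{\min}\|\delta\|\le\|\Sigma\delta\|\le\|g\|+\|\widehat\Sigma-\Sigma\|_F\,\|\delta\|.$$

Multiplying by $\lambda/\max\{1,\lambda\|\delta\|\}$ gives

$$c_{\min}\min\{1,\lambda\|\delta\|\}\le\lambda\|g\|+\|\widehat\Sigma-\Sigma\|_F. \tag{6}$$

By Assumption 4.2, the residual $Hy_t-\theta_0^\top x_t$ is orthogonal in $L^2$ to $\theta_0^\top x_t$, so its second moment is at most $\mathbb E(Hy_t)^2\le H^2$. Both $g$ and $\widehat\Sigma-\Sigma$ are averages of $n$ centered i.i.d. terms, so

$$\mathbb E\|g\|^2\le H^2R_{\mathcal X}^2/n,\qquad \mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le R_{\mathcal X}^4/n.$$

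Take expectations in (6) and apply the Cauchy–Schwarz inequality. $\square$

### A.2 Proof of Theorem 4.6

Condition on $\widehat\theta$ throughout. The pairs $(w_t,y_t)$, $t\in\widetilde I$, are then i.i.d., and $w_t=p_t-\widehat\theta^\top x_t$ is uniform on $(a,b)$. Since $\mathbb E[y_t\mid w_t,x_t]=S_0(p_t-\theta_0^\top x_t)$, inequality (4) gives

$$\big|\mathbb E[y_t\mid w_t]-S_0(w_t)\big|\le\eta. \tag{7}$$

We use Hoeffding's (1963) inequality in the following form. If $Y_1,\dots,Y_j\in[0,1]$ are independent with means at most $c-\varepsilon$, where $\varepsilon>0$, then $\mathbb P\{Y_1+\dots+Y_j\ge jc\}\le e^{-2j\varepsilon^2}$.

**Lemma A.1.** Let $a\le r<u\le b$, $\pi=(u-r)/(b-a)$ and $0<\varepsilon\le\frac12$. Then

$$\mathbb P\{\widehat S(u)>S_0(r)+\eta+\varepsilon\}\le n\,e^{-n\pi\varepsilon^2}.$$

*Proof.* Put $c=S_0(r)+\eta+\varepsilon$, and condition on the design points, which are almost surely distinct. Relabel those in $[r,b)$ as $w_1<w_2<\cdots$, and let $N$ be the number in $[r,u]$. By (7), their responses $y_1,y_2,\dots$ are independent with means at most $c-\varepsilon$.

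Suppose that $N\ge1$ and $\widehat S(u)>c$. Let $J\ge N$ be the last index with $\widehat S(w_J)>c$. The next fitted value, if there is one, is at most $c$. So the fitted values at $w_1,\dots,w_J$ can be lowered by a small common amount without violating monotonicity. This cannot decrease the sum of squares, and differentiating in the amount gives

$$\sum_{i=1}^Jy_i\ \ge\ \sum_{i=1}^J\widehat S(w_i)\ >\ Jc .$$

There are at most $n$ possible values of $J$, all at least $N$. By Hoeffding's inequality and a union bound, the conditional probability that $\widehat S(u)>c$ is at most $ne^{-2N\varepsilon^2}$. This bound is trivially true when $N=0$.

Finally, $N$ is binomial with parameters $n$ and $\pi$, and $1-e^{-2\varepsilon^2}\ge\varepsilon^2$ for $\varepsilon\le\frac12$. Therefore

$$\mathbb E\,e^{-2N\varepsilon^2}=\big(1-\pi(1-e^{-2\varepsilon^2})\big)^n\le e^{-n\pi\varepsilon^2}.\qquad\square$$

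*Proof of Theorem 4.6.* Let $M=(\kappa\rho_n)^{-\beta}$, so that the claimed bound is $\eta+8/M$. Since $\|\widehat S-S_0\|_\infty\le1$, we may assume $M\ge2$. Put $m=\lfloor M\rfloor$ and $\varepsilon=1/m$, so that $1/M\le\varepsilon\le2/M$ and $\varepsilon\le\frac12$. From $1=S_0(a)-S_0(b)\le C_1(b-a)^\alpha$ we get $\kappa\ge2$, and hence $m^2\le M^{1/\beta}\le n$.

Choose $a=u_0<\dots<u_m=b$ with $S_0(u_j)=1-j\varepsilon$. Assumption 4.5 gives $(u_j-u_{j-1})/(b-a)\ge2\varepsilon^{1/\alpha}/\kappa$. Apply Lemma A.1 with $r=u_{j-1}$ and $u=u_j$. Since $\varepsilon^{2+1/\alpha}=\varepsilon^{1/\beta}\ge\kappa\rho_n$,

$$
\mathbb P\{\widehat S(u_j)>S_0(u_j)+\eta+2\varepsilon\}\le n\,e^{-2n\rho_n}\le\frac1{2n},\qquad j=1,\dots,m .
$$

Suppose that none of these $m$ events occurs, and let $u\in\mathbb R$. If $u<u_1$, then $\widehat S(u)\le1\le S_0(u)+\varepsilon$. Otherwise, let $u_j$ be the last grid point with $u_j\le u$. Then

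$$\widehat S(u)\le\widehat S(u_j)\le S_0(u_j)+\eta+2\varepsilon\le S_0(u)+\eta+3\varepsilon .$$

Thus $\sup_{\mathbb R}(\widehat S-S_0)\le\eta+3\varepsilon$, except with probability $m/(2n)\le\varepsilon/2$.

Now replace the data $(w_t,y_t)$ by $(-w_t,1-y_t)$, the interval $(a,b)$ by $(-b,-a)$, and each function $S$ by $1-S(-\,\cdot\,)$. This preserves the uniform design, (7), the least-squares property of $\widehat S$, and every property of $S_0$ used above. The same bound therefore holds for $\sup_{\mathbb R}(S_0-\widehat S)$.

The two exceptional events have total probability at most $\varepsilon$, and on them the error is at most $1$. Hence

$$\mathbb E\|\widehat S-S_0\|_\infty\le\eta+4\varepsilon\le\eta+8/M.\qquad\square$$
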